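\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\wh}[1]{\langle #1\rangle}

\title{Markov Representations of Compactly Supported and Mat\'ern Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Wendland family links compactly supported covariance functions to the Mat\'ern model, which owes much of its computational success to a stochastic partial differential equation and the resulting Markov approximations. This paper determines how much of that structure survives under compact support, in dimension $d\ge2$. We first show that every member of the family is the terminal value of a second-order stochastic wave equation.

Our main result concerns all Gaussian Markov approximations at $n$ scattered sites, with any graph and any number of latent variables. There is a sharp threshold in the shape parameter $\mu$, located at $\nu+d+1/2$ for smoothness $\nu$. On a fixed domain, above the threshold and for the Mat\'ern model, the cheapest approximation with bounded Kullback--Leibler divergence has Cholesky cost $n^{3-3/d}$, up to logarithms. At or below the threshold, every such approximation has cost at least of order $n^3$. The cubic regime includes the spherical and circular models and all Wendland functions of minimal degree. We also find the exact order of the divergence in terms of the width of the factorization, treat growing domains, and prove polynomial lower bounds for Vecchia approximations.
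\end{abstract}

\section{Introduction}

Likelihood inference and kriging for a Gaussian random field (RF) observed at $n$ sites are usually based on a Cholesky factorization. For a dense matrix this takes of the order of $n^3$ operations. Spatial statistics has two standard ways to make the matrix sparse.

The first acts on the precision matrix. A Mat\'ern RF solves an elliptic stochastic partial differential equation (SPDE) \cite{Whittle}. Discretization gives a latent Markov RF that can be factorized in $O(n^{3/2})$ operations in the plane \cite{LRL}. Many other scalable methods also rest on a sparse precision matrix, often with latent variables \cite{Vecchia,KG}. For Green's functions of elliptic operators, polylogarithmic conditioning sets are enough \cite{SKO}. Markov RFs have also been fitted numerically to other models, including the spherical one \cite{RT}.

The second acts on the covariance matrix, through a compactly supported model such as the generalized Wendland family \cite{BFFP}. Bevilacqua, Caama\~no-Carrillo and Porcu \cite{BCP} proved that this family, suitably rescaled, tends to the Mat\'ern model as its shape parameter $\mu$ grows. They proposed small values of $\mu$ as a way to save computation. They also asked for an extension of the Mat\'ern SPDE to the family, and noted that the Markov property can hold only in the limit.

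For computation, what matters is whether the RF is \emph{close} to a Markov RF, possibly one with hidden components. The numerical study in \cite{PBSO} indicates that the precision matrix loses its approximate sparsity as $\mu$ decreases; see also \cite{BEC}. To our knowledge, no theorem describes this trade-off or excludes a better choice of graph and latent variables. The classical lower bounds for sparse elimination \cite{George,LRT} concern a given graph, and those in \cite{Stein} concern low-rank approximations.

This paper answers both questions. The SPDE exists: it is a damped wave equation in one extra variable. However, for small $\mu$ no Markov representation can deliver the savings available for the Mat\'ern model. To describe the result in the plane, suppose that each site has about $m$ others within the support radius. Among all latent Markov models within a fixed Kullback--Leibler divergence of the truth, the least Cholesky cost is of order $(nm)^{3/2}$ when $\mu\le\nu+5/2$. This is the cost of nested dissection on the sparse covariance matrix itself, which is therefore optimal in order. For the Mat\'ern model of any of the corresponding smoothnesses, the least cost is $n^{3/2}$ up to logarithms. Under dense sampling, the usual compactly supported models are thus more expensive than the globally supported model they are meant to replace. On a fixed domain the threshold in $\mu$ is sharp.

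The cause is the singularity of the covariance on the sphere that bounds its support. We show that it creates a large number of non-negligible canonical correlations across \emph{every} balanced partition of the sites, however irregular. The link between canonical correlations and state dimension goes back to Akaike \cite{Akaike}, with a version for trees in \cite{IW}. Measuring cuts by their rank is the idea behind rank-width \cite{OS}.

Section~\ref{s2} collects background and defines the class of approximations. Section~\ref{s3} gives the SPDE. Section~\ref{s4} contains the main result, Theorem~\ref{main}. Section~\ref{s5} treats sparse precision matrices without latent variables. Section~\ref{s6} discusses examples and Section~\ref{s7} concludes.

\section{Covariance models and Markov approximations}\label{s2}

Throughout, $d\ge2$ and $Z$ is a zero-mean Gaussian RF on $\R^d$ with isotropic correlation $\varphi(|x|)=\int e^{iz\cdot x}f(|z|)\,dz$. Radial functions are identified with their profiles. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|$ and $\|\cdot\|_F$ are its operator and Frobenius norms. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

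\subsection{The Mat\'ern and Generalized Wendland Families}

Let $\nu\ge0$ and $\lambda=\nu+(d+1)/2$. For $\mu\ge\lambda$, the generalized Wendland correlation with support radius $\delta$ is given by \cite{BCP}
\begin{equation}\label{gw}
\varphi(r)\propto(1-r^2/\delta^2)_+^{\nu+\mu}\,{}_2F_1\Big(\frac\mu2,\frac{\mu+1}2;\nu+\mu+1;1-\frac{r^2}{\delta^2}\Big),
\end{equation}
and its spectral density is
\begin{equation}\label{gwf}
f(z)=f(0)\,{}_1F_2\Big(\lambda;\lambda+\frac\mu2,\lambda+\frac{\mu+1}2;-\frac{\delta^2z^2}4\Big).
\end{equation}
The limit as $\mu\to\infty$ with $\delta/\mu\to\beta$ is the Mat\'ern correlation of smoothness $\nu+1/2$, for which $f(z)=f(0)(1+\beta^2z^2)^{-\lambda}$. We refer to it as the case $\mu=\infty$. Since $d\ge2$, all these models satisfy \cite{Zast,BFFP}
\begin{equation}\label{sob}
f(z)\asymp(1+z)^{-2\lambda},\qquad z\ge0.
\end{equation}

Except in Section~\ref{s3}, we take $\delta=1$. The connection formulas for ${}_2F_1$ \cite[15.3.6, 15.3.11]{AS} give
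\begin{equation}\label{origin}
\varphi(r)=F_1(r^2)+r^{2\nu+1}F_2(r^2),\qquad r<1,
\end{equation}
with an extra factor $\log r$ in the last term when $2\nu+1$ is an even integer. Here $F_1,F_2$ are analytic in the unit disc and $F_2(0)\ne0$.

\subsection{Behavior at the Edge of the Support}

Our lower bounds apply to a wider class. We say that a correlation $\varphi$ has an \emph{algebraic edge}, with indices $\lambda>d/2$ and $\gamma\ge0$, if $f(z)\le C(1+z)^{-2\lambda}$ and
\[
\varphi(r)=(1-r)_+^{\kappa}\,\psi(r)\quad(r\ge1/4),\qquad \kappa=2\lambda+\gamma-\frac{d+1}2,
\]
where $\psi$ is infinitely differentiable and $\psi(1)\neq0$. By \eqref{gw}, the generalized Wendland model has this property with
\[
\gamma=\mu-\lambda .
\]

Fix a radial cutoff $\chi$, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/2$, such that $|\partial^\alpha\chi|\le C^{|\alpha|+1}(|\alpha|!)^2$. The \emph{edge part} $E=(1-\chi)\varphi$ is a multiple of $(1-|x|^2)_+^\kappa$ plus a smooth function times $(1-|x|^2)_+^{\kappa+1}$. The Fourier transform of $(1-|x|^2)_+^\kappa$ is proportional to $|z|^{-\kappa-d/2}J_{\kappa+d/2}(|z|)$. Hence, for real constants $a_1,a_2$,
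\begin{equation}\label{edge}
\widehat E(z)=|z|^{-2\lambda-\gamma}\{a_1\cos(|z|-a_2)+o(1)\},\qquad |z|\to\infty .
\end{equation}

An even continuous function $g$ is called \emph{regular} if
\[
|\partial^\alpha g(x)|\le C^{|\alpha|+1}(|\alpha|!)^2|x|^{-|\alpha|}\qquad\text{for all $\alpha$ and all $x\ne0$}.
\]
As functions of $r^2$, the Mat\'ern and Gaussian correlations are holomorphic and bounded in the right half-plane. They are therefore regular, by Cauchy's estimates. The same argument and \eqref{origin} show that $\chi\varphi$ is regular for the generalized Wendland model.

\subsection{Designs and Kernel Matrices}

The sites $x_1,\dots,x_n$ lie in $D=[0,L]^d$, with $L\ge3$. They are at least $h$ apart, and every point of $D$ is within $\zeta h$ of a site, for a fixed $\zeta$. We always assume that $h$ is small enough. Put $m=h^{-d}$, so that $n\asymp L^dm$ and each site has about $m$ others within unit distance. Constants may depend on $d$, $\varphi$ and $\zeta$. They depend on $L$ only where $L$ is said to be fixed.

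For a function $g$, write $[g]=(g(x_i-x_j))_{i,j}$. Put $\Sigma=[\varphi]$, which is positive definite because $f>0$ almost everywhere, and $\wh g=\Sigma^{-1/2}[g]\Sigma^{-1/2}$. Subscripts denote blocks.

The Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding give, for a cube $Q$ of side $\ell$, $\tau>d/2$ and an integer $p>\tau$,
\begin{equation}\label{bh}
\inf_{\deg\pi<p}\ \sup_Q|u-\pi|\le C\ell^{\tau-d/2}|u|_{\tau,Q}.
\end{equation}
Here $|u|_{\tau,Q}$ is the Sobolev--Slobodeckij seminorm. Over disjoint cubes, $\sum_Q|u|^2_{\tau,Q}\le C\|u\|^2_{H^\tau}$. The next lemma collects standard consequences.

\begin{lemma}\label{basic}
Let $X,Y$ be sets of sites of diameter at most $10$. In {\rm(a)} and {\rm(b)}, let $|\widehat g(z)|\le(1+|z|)^{-b}$ with $b>d$, and let $p>b/2$.
\begin{itemize}
\item[\rm(a)] For $h\le\ell\le1$, let $\Pi_X$ project $\R^X$ onto the orthogonal complement of the vectors that are polynomials of degree less than $p$ on each cube of the grid of side $\ell$. Then $\|\Pi_X[g]_{XY}\Pi_Y\|\le Cm\ell^b$.
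\item[\rm(b)] $s_j([g]_{XY})\le Cmj^{-b/d}$.
\item[\rm(c)] Under \eqref{sob}, the correlation matrix of points at mutual distance at least $\ell$, where $\ell\le1$, is at least $c\ell^{2\lambda-d}I$.
\item[\rm(d)] Under \eqref{sob} and for fixed $L$, if $|\widehat g(z)|\le(1+|z|)^{-2\lambda-b}$ with $b\ge0$, then $s_j(\wh g)\le Cj^{-b/d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify a vector $a$ with the measure having mass $a_i$ at $x_i$. For (a), Fourier inversion gives $|a^\top[g]a'|\le C\|a\|_{H^{-b/2}}\|a'\|_{H^{-b/2}}$. Each cube contains at most $Cm\ell^d$ sites. So \eqref{bh} and duality give $\|a\|_{H^{-b/2}}\le Cm^{1/2}\ell^{b/2}|a|$ when $a=\Pi_Xa$.

Part (b) follows because $[g]_{XY}-\Pi_X[g]_{XY}\Pi_Y$ has rank at most $C\ell^{-d}$, while $[g]_{XY}$ has norm and rank at most $Cm$.

Under \eqref{sob}, the variance of $\sum a_iZ(x_i)$ is comparable to $\|a\|^2_{H^{-\lambda}}$. For (c), test $a$ against a sum of disjoint bumps of width $\ell$ and heights $a_i$. Its squared $H^\lambda$ norm is at most $C\ell^{d-2\lambda}|a|^2$.

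For (d), write $\wh g=V^*MV$, where $M$ is bounded and $V$ maps $a$ to $\Sigma^{-1/2}a\in H^{-\lambda-b/2}$. On a ball, the embedding of $H^{\lambda+b/2}$ in $H^\lambda$ has singular values $O(j^{-b/(2d)})$ \cite{ET}. By duality, so does $V$.
\end{proof}

\subsection{Latent Markov Models}

A \emph{latent Markov model} is a zero-mean Gaussian vector with positive definite precision matrix $K$, together with an elimination order. It has one coordinate for each site and any finite number of further coordinates. Its graph is the nonzero pattern of $K$, and need not be related to the geometry of $D$. We write $S$ for the $n\times n$ block of $K^{-1}$ at the sites. Finite element, multiresolution, low-rank and general Vecchia models are of this form, or are limits of such models.

Let $k_i$ be the number of structural nonzeros in column $i$ of the Cholesky factor of $K$. The \emph{width} of the model is $\max_ik_i$. Its \emph{cost} is $\sum_ik_i^2$, the usual operation count of the factorization. The entries of a column form a clique of the filled graph, so
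\begin{equation}\label{cube}
\text{cost}\ge(\text{width})^3/3 .
\end{equation}

Let $\theta_j$ be the eigenvalues of $\Theta=\Sigma^{-1/2}(S-\Sigma)\Sigma^{-1/2}$. The Kullback--Leibler divergence is
\[
\KL(\Sigma,S)=\frac12\sum_j\Big\{\frac1{1+\theta_j}-1+\log(1+\theta_j)\Big\}.
\]
Thus
\begin{equation}\label{kl}
\KL(\Sigma,S)\ge c\sum_j\min(\theta_j^2,1),\qquad\text{and}\qquad \KL(\Sigma,S)\le C\|\Theta\|_F^2\ \text{ if }S\ge c\Sigma .
\end{equation}
We study two quantities, both taken over all latent Markov models:
\[
\mathcal E(k)=\inf\{\KL(\Sigma,S):\text{width}\le k\},\qquad
\mathcal C(\varepsilon)=\min\{\text{cost}:\KL(\Sigma,S)\le\varepsilon\}.
\]

A partition $(A,B)$ of the sites is \emph{balanced} if each part contains at least a third of the sites in $D'=[1,L-1]^d$. Its canonical correlations are $\varrho_j=s_j(\Sigma_{AA}^{-1/2}\Sigma_{AB}\Sigma_{BB}^{-1/2})$.

\begin{lemma}\label{cut}
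For every latent Markov model of width at most $k$, there is a balanced partition such that $\KL(\Sigma,S)\ge c\sum_{j>k}\varrho_j^2$.
\end{lemma}

\begin{proof}
The graph has treewidth less than $k$. Hence one can remove at most $k$ vertices so that each remaining component contains at most half of the sites in $D'$ \cite{BGHK}. Distribute the components and the removed vertices between two groups, each containing at least a third of these sites. Every nonzero entry of the block $K_{12}$ lies in the row or column of a removed vertex, so $K_{12}$ has rank at most $k$. The same holds for $(K^{-1})_{12}=-K_{11}^{-1}K_{12}(K^{-1})_{22}$, and hence for $S_{AB}$.

Change coordinates within $A$ and within $B$ so that $\Sigma_{AA}$ and $\Sigma_{BB}$ are identity matrices. This leaves the $\theta_j$ unchanged and gives $\Sigma\le2I$. Therefore
\[
2s_j(\Theta)\ge s_j(S-\Sigma)\ge s_j(S_{AB}-\Sigma_{AB})\ge\varrho_{j+k},
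\]
and \eqref{kl} applies.
\end{proof}

\section{A Stochastic Wave Equation for Compact and Global Supports}\label{s3}

A stationary RF with positive spectral density formally solves a pseudo-differential equation with symbol $f^{-1/2}$ \cite{CAD}. That equation is in general nonlocal. Our first result gives a local equation, of second order for every smoothness.

\begin{theorem}\label{spde}
Let $\varphi$ be the generalized Wendland or Mat\'ern correlation, with $\lambda\le\mu\le\infty$. There is a positive random variable $T$, with $T\le\delta/2$ when $\mu<\infty$, for which the following holds. Let $\mathcal W$ be Gaussian white noise on $\R^d\times(-\infty,0)$ with intensity
\[
(2\pi)^df(0)(2\lambda-1)^2\,t^{-2}\Pr(-T\in dt)\,dx .
\]
Then the causal solution of
\begin{equation}\label{wave}
\partial_t^2u+\frac{2\lambda-2}{|t|}\,\partial_tu-\Delta u=\mathcal W,\qquad t<0,
\end{equation}
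converges as $t\uparrow0$ to a Gaussian RF with covariance $\varphi$. Convergence is in mean square against each Schwartz function.
\end{theorem}

\begin{proof}
Let $\Omega(x)=\Gamma(\lambda+1/2)(2/x)^{\lambda-1/2}J_{\lambda-1/2}(x)$, an even entire function. Its square is ${}_1F_2(\lambda;\lambda+1/2,2\lambda;-x^2)$. We first find $T$ such that
\begin{equation}\label{mix}
f(z)=f(0)\,\mathbb E\,\Omega(Tz)^2 .
\end{equation}

For $\mu<\infty$, put $a_1=\lambda+1/2$, $a_2=2\lambda$, $b_1=\lambda+\mu/2$ and $b_2=b_1+1/2$. Then $a_1\le b_1$ and $a_1+a_2\le b_1+b_2$. By convexity, $w(x)=e^{-a_1x}+e^{-a_2x}-e^{-b_1x}-e^{-b_2x}$ is nonnegative for $x>0$. Frullani's integral gives, for integers $k\ge0$,
\[
\frac{(a_1)_k(a_2)_k}{(b_1)_k(b_2)_k}
=\exp\Big\{-\int_0^\infty(1-e^{-kx})\frac{w(x)\,dx}{x(1-e^{-x})}\Big\}=\mathbb E\,e^{-kY},
\]
where $Y\ge0$ is infinitely divisible. Take $T=(\delta/2)e^{-Y/2}$. Then \eqref{mix} follows from \eqref{gwf} by comparing power series.

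For $\mu=\infty$, let $T^2/\beta^2$ be the product of independent gamma variables with shapes $a_1$ and $a_2$. The power series agree for small $z$. Both sides of \eqref{mix} are real analytic, since $T$ has an exponential moment, so they agree everywhere.

The causal solution is defined by Duhamel's formula. At frequency $z$, an impulse at time $t_0$ is multiplied by the solution $G(t)$ of
\[
G''+(2\lambda-2)|t|^{-1}G'+|z|^2G=0,\qquad G(t_0)=0,\quad G'(t_0)=1 .
\]
The energy $G'^2+|z|^2G^2$ is nonincreasing, so $|G'|\le1$ and $|G|\le|t_0|$. The function $y(t)=|t|^{2\lambda-1}\Omega(t|z|)$ solves the same differential equation, and $|t|^{2-2\lambda}(yG'-y'G)$ is constant. Evaluating it at $t_0$ and as $t\uparrow0$ gives
\[
(2\lambda-1)\,G(0-)=|t_0|\,\Omega(t_0|z|).
\]
The bound $|G|\le|t_0|$ allows dominated convergence. The limit is stationary and Gaussian, with spectral density \eqref{mix}.
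\end{proof}

Squares of Bessel functions were used to prove positivity by Gasper \cite{Gasper}. A mixture equivalent to \eqref{mix} is given in \cite[Theorem 6]{BCFE} for $\mu>2\lambda-1$, and the argument for ratios of gamma functions is that of \cite{Alzer}. Finite propagation speed is used to obtain finite-range covariances in \cite{Bau}.

Equation \eqref{wave} makes the pair $(u,\partial_tu)$ Markov in $t$. Compact support corresponds to switching the noise on at a finite time. The price is an extra dimension: a cut through a space--time mesh of spacing $h$ meets about $L^{d-1}m$ nodes, against $L^{d-1}m^{1-1/d}$ for a spatial mesh. We now show that, for small $\mu$, every Markov representation pays this price.

\section{The Cost of a Markov Representation}\label{s4}

The main result requires lower bounds on canonical correlations and a construction of latent models. We take these in turn.

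\subsection{Canonical Correlations across an Arbitrary Partition}

Fix a balanced partition. Give each point of $D$ the color, $A$ or $B$, of its nearest site. Each color then occupies a fraction at least $c_0>0$ of $D'$. Divide $D'$ into $N^d$ equal cubic cells of side $\ell$. The \emph{window} of a cell is the concentric cube of side $3\ell$, intersected with $D'$. A window is \emph{mixed} if it contains volume at least $c_0\ell^d/2$ of each color.

\begin{lemma}\label{windows}
At least $cN^{d-1}$ cells have a mixed window.
\end{lemma}

\begin{proof}
Call a cell $A$-rich if a fraction at least $c_0/2$ of it has color $A$, and similarly for $B$. Every cell is of at least one kind, and there are at least $c_0N^d/2$ cells of each kind. Join each $A$-rich cell to each $B$-rich cell by the lattice path that adjusts the coordinates in order. The last $A$-rich cell on each path has a mixed window. There are at least $cN^{2d}$ paths, and a cell lies on at most $dN^{d+1}$ of them.
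\end{proof}

The following theorem is the central estimate of the paper.

\begin{theorem}\label{cancor}
Let $\varphi$ have an algebraic edge. For every balanced partition,
\[
\varrho_j\ge c\,\lceil j/L^{d-1}\rceil^{-\gamma/d},\qquad 1\le j\le cL^{d-1}m .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{windows} with cells of side between $1/(20d)$ and $1/(10d)$. We obtain at least $cL^{d-1}$ mixed windows, of diameter at most $1/2$ and at mutual distance at least $10$. Fix one of them, $W$. Let $A_W$ and $B_W$ be the sites of each part within distance $2$ of $W$. Put $b=2\lambda+\gamma$. Steps 1--3 show that
\begin{equation}\label{sv}
s_j(\Sigma_{A_WB_W})\ge cmj^{-b/d},\qquad 1\le j\le cm .
\end{equation}

\emph{Step 1: many pairs of opposite color are at distance close to one.}
Let $\omega,\omega'$ be independent and uniform on the unit sphere. The density of $\omega+\omega'$ is proportional to $|v|^{-1}(4-|v|^2)^{(d-3)/2}$, which is bounded below for $|v|\le1$. So, uniformly in $\rho\in[3/4,1]$,
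\[
\int_W\Pr\{x\text{ has color }A,\ \ x+\rho\omega+\rho\omega'\in W\text{ has color }B\}\,dx\ge c .
\]
The intermediate point $x+\rho\omega$ lies in $D$, so one of the two steps leads from color $A$ to color $B$. Let $\tilde A,\tilde B$ be the points of each color within distance $1$ of $W$. Translation invariance of Lebesgue measure gives
\[
\int_{\tilde A}\Pr\{x+\rho\omega\in\tilde B\}\,dx\ge c/2 .
\]

Let $4\zeta h\le w\le1/20$. Call $(x,y)\in A_W\times B_W$ a \emph{shell pair} if $\big||x-y|-1\big|\le w$. Integrate the last bound over $\rho\in[1-w/2,1]$ and replace points by their nearest sites. This yields at least $cwm^2$ shell pairs.

Cover the neighborhood of $W$ by a bounded number of sets of diameter $1/10$. By the pigeonhole principle, there are $X\subset A_W$ and $Y\subset B_W$, each of diameter at most $1/10$, such that $X\times Y$ contains at least $c_1wm^2$ shell pairs. The constant $c_1$ does not depend on $w$. The distance from $X$ to $Y$ is at least $3/4$, so $\Sigma_{XY}=[E]_{XY}$.

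\emph{Step 2: compact support produces triangular blocks.}
Fix an integer $p>b/2$. Let $q-1$ be twice the dimension of the polynomials of degree less than $p$. Take $w=\eta\ell$, where the constant $\eta\in(0,1)$ is chosen below and
\[
4\zeta h/\eta\le\ell\le\ell_0
\]
for a small constant $\ell_0$ depending on $\eta$. Use the grid of cubes of side $\ell$, and put $n_\ell=m\ell^d$.

At most $C\ell^{1-2d}$ pairs of cubes contain a shell pair from $X\times Y$. Each contains at most $C\eta n_\ell^2$ of them, because the sites are $h$-separated and $w\ge h$. The total is at least $c_1\eta\ell^{1-2d}n_\ell^2$. Hence at least $c_2\ell^{1-2d}$ pairs of cubes contain at least $c_2\eta n_\ell^2$ shell pairs each, with $c_2$ independent of $\eta$.

Let $(Q,Q')$ be such a pair, and let $\omega$ be the unit vector from the center of $Q'$ to that of $Q$. Put $u(x)=\omega\cdot x$ and $v(y)=1+\omega\cdot y$. On $Q\times Q'$, for $\ell_0$ small,
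\begin{equation}\label{flat}
\big|1-|x-y|-\{v(y)-u(x)\}\big|\le C\ell^2\le w .
\end{equation}
For integers $i$, define
\[
X_i=\{x\in X\cap Q:\ i\le u(x)/w<i+1\},\qquad
Y_i=\{y\in Y\cap Q':\ i-2\le v(y)/w<i+3\}.
\]
Each shell pair in these cubes belongs to some $X_i\times Y_i$. Each of these sets has at most $C\eta n_\ell$ elements, and at most $C/\eta$ of the $X_i$ are nonempty. It follows that at least $c_3/\eta$ indices satisfy $|X_i||Y_i|\ge c_3\eta^2n_\ell^2$, with $c_3$ independent of $\eta$. For those indices, both $|X_i|$ and $|Y_i|$ are at least $c\eta n_\ell$.

Now fix $\eta$ so that $c_3/\eta\ge12q$. Among those indices choose
\[
i_1<i_1'<i_2<i_2'<\dots<i_q<i_q',
\]
with consecutive gaps of at least $6$. The normalized indicators of the sets $X_{i_a}$ are orthonormal, as are those of the sets $Y_{i'_{a'}}$. Compress $\Sigma_{X\cap Q,Y\cap Q'}$ to these two systems, obtaining a $q\times q$ matrix indexed by $(a,a')$.

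By \eqref{flat}, $|x-y|>1$ on $X_{i_a}\times Y_{i'_{a'}}$ when $a'<a$, so the matrix is triangular. When $a'=a$, we have $2w\le1-|x-y|\le C\ell$. Since $\psi(1)\ne0$, the diagonal entries have modulus at least $cn_\ell\ell^\kappa$. All entries have modulus at most $Cn_\ell\ell^\kappa$. As $q$ is fixed, we conclude that
\begin{equation}\label{tri}
s_q(\Sigma_{X\cap Q,Y\cap Q'})\ge cm\ell^{d+\kappa}.
\end{equation}

\emph{Step 3: from blocks to singular values.}
Let $M=\Pi_X\Sigma_{XY}\Pi_Y$, with the projections of Lemma~\ref{basic}(a). Its $(Q,Q')$ block differs from that of $\Sigma_{XY}$ by a matrix of rank less than $q$. Summing the squares of \eqref{tri} gives
\[
\|M\|_F^2\ge c\ell^{1-2d}m^2\ell^{2d+2\kappa}=cm^2\ell^{2b-d}.
\]
Put $t_j=s_j(M)/(m\ell^b)$. By \eqref{edge} and Lemma~\ref{basic}(a,b),
\[
t_j\le C\min\{1,(j\ell^d)^{-b/d}\},\qquad\text{whereas}\qquad \ell^d\sum_jt_j^2\ge c .
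\]
If $t_j<\epsilon$ for some $j\le\epsilon\ell^{-d}$, monotonicity would give
\[
\ell^d\sum_jt_j^2\le C\epsilon+\int_0^\infty\min(\epsilon,Cx^{-b/d})^2\,dx .
\]
The right side tends to zero with $\epsilon$. So there is $c_4>0$ such that $t_j\ge c_4$ for all $j\le c_4\ell^{-d}$. Since $s_j(\Sigma_{A_WB_W})\ge s_j(M)$, the choice $\ell=\min\{\ell_0,(c_4/j)^{1/d}\}$ proves \eqref{sv}.

\emph{Step 4: normalization.}
Let $\varrho_j^W$ be the canonical correlations between $A_W$ and $B_W$. The product inequality for singular values and Lemma~\ref{basic}(b) give
\[
s_{3j}(\Sigma_{A_WB_W})\le s_j(\Sigma_{A_WA_W})^{1/2}\,\varrho_j^W\,s_j(\Sigma_{B_WB_W})^{1/2}\le Cmj^{-2\lambda/d}\varrho_j^W .
\]
By \eqref{sv}, $\varrho_j^W\ge cj^{-\gamma/d}$ for $j\le cm$.

The observations near different windows are independent. The canonical correlations between $\bigcup_WA_W$ and $\bigcup_WB_W$ are therefore obtained by pooling the $\varrho_j^W$. Enlarging these two sets to $A$ and $B$ cannot decrease any canonical correlation.
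\end{proof}

A smaller number of correlations is present whatever the support.

\begin{lemma}\label{area}
Under \eqref{sob}, every balanced partition has $\varrho_j\ge1/2$ for $j\le cn^{1-1/d}$.
\end{lemma}

\begin{proof}
Use cells of side $\ell\in[C_1h,2C_1h]$. Select mixed windows whose centers $x_W$ are at least $C_2\ell$ apart, where $C_1$ and then $C_2$ are large constants. By Lemma~\ref{windows}, we can select at least $cn^{1-1/d}$ of them. Let $W^*$ be the cube of side $5\ell$ centered at $x_W$, and fix an integer $p>\lambda$.

By the Remez inequality \cite{BG}, the supremum over $W^*$ of a polynomial $\pi$ of degree less than $p$ is at most $C$ times its supremum over the part of $W$ with color $A$. Passing to nearest sites and using Markov's inequality,
\[
\sup_{W^*}|\pi|\le C\max_{A\cap W^*}|\pi|+C(h/\ell)\sup_{W^*}|\pi| .
\]
For large $C_1$ the last term is absorbed. By duality, there are weights on $A\cap W^*$, with bounded absolute sum, that reproduce $\pi(x_W)$. Let $Z_W^A$ be the corresponding combination of observations, and define $Z_W^B$ in the same way.

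By \eqref{sob} and \eqref{bh}, the variance of $\sum_Wa_W\{Z_W^A-Z(x_W)\}$ is at most $C\ell^{2\lambda-d}|a|^2$, and likewise for $B$. By Lemma~\ref{basic}(c), the variance of $\sum_Wa_WZ(x_W)$ is at least $c(C_2\ell)^{2\lambda-d}|a|^2$. For large $C_2$, the sums $\sum a_WZ_W^A$ and $\sum a_WZ_W^B$ thus have correlation at least $1/2$ for every $a\ne0$. The min--max principle completes the proof.
\end{proof}

\subsection{Construction of Latent Markov Models}

Subdivide $D$ dyadically, stopping at the first level whose cubes have diameter less than $h$. Write $\ell_R$ for the side of a cube $R$ in this tree. The next two lemmas adapt standard constructions for hierarchical matrices \cite{Hack,XCGL}.

\begin{lemma}\label{realize}
Let $S$ be positive definite, with $\operatorname{rank}S_{RR^c}\le k_R$ for every cube $R$ of the tree. Then $S$ is a limit of covariance matrices of latent Markov models with width at most $C\max_R(1+k_R)$ and cost at most $C\sum_R(1+k_R)^3$.
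\end{lemma}

\begin{proof}
Order the sites so that each cube is an interval. Let $R^-$ and $R^+$ be the sites before and after $R$. Write $S=GG^\top$ with $G$ lower triangular, and consider $G\xi$ with $\xi$ standard Gaussian. The blocks
\[
G_{RR^-}=S_{RR^-}G_{R^-R^-}^{-\top},\qquad
G_{R^+R}=(S_{R^+R}-G_{R^+R^-}G_{R^-R^-}^{-1}S_{R^-R})\,G_{RR}^{-\top}
\]
have rank at most $k_R$. Let $U_R$ be a basis for the span of the entries of $G_{R^+R}\xi_R$. Let $V_R$ be one for $G_{RR^-}\xi_{R^-}$.

Then $U_R$ is a linear function of the $U$ variables of the children of $R$. Also, $V_R$ is a linear function of the $V$ variables of its parent and the $U$ variables of its earlier siblings. At a leaf containing $x_i$, $U_R$ is a function of $\xi_i$, and $(G\xi)_i$ is a linear function of $\xi_i$ and $V_R$.

Add independent Gaussian noise of small variance to each of these equations. The result is a nondegenerate Gaussian vector whose precision matrix links only variables that occur in a common equation. Its covariance at the sites tends to $S$ as the noise vanishes.

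Eliminate the site variables and $\xi$ first, and then the pairs $(U_R,V_R)$ from the leaves upwards. When a pair is eliminated, it is linked only to those of its siblings and its parent. The bounds follow.
\end{proof}

\begin{lemma}\label{hier}
Let $g$ be regular and fix $a>0$. There is a symmetric matrix $S_0$ with $\|S_0-[g]\|_F\le n^{-a}$ such that, for every cube $R$ of the tree,
\[
\operatorname{rank}(S_0)_{RR^c}\le C(\log n)^{d+1}(\ell_R/h)^{d-1}.
\]
\end{lemma}

\begin{proof}
Let $p=\lceil C_1\log n\rceil$. For sites $x,y$, take the largest cubes $Q\ni x$ and $Q'\ni y$ of the tree, of equal side $\ell$, whose distance is at least $C_2p\ell$. Replace $g(x-y)$ by its Taylor polynomial of degree $p-1$ about the difference of the centers. If no such cubes exist, keep the entry. The resulting matrix is symmetric. Each error is at most $C^{p+1}p!\,(C_2p)^{-p}\le C2^{-p}$ for large $C_2$, which gives the norm bound for large $C_1$.

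By maximality, $|x-y|\le Cp\ell$ for a replaced entry, and $|x-y|\le Cph$ for a kept one. Fix $y\notin R$. On $R$, column $y$ is then a sum of terms of three kinds:
\begin{itemize}
\item a polynomial on all of $R$;
\item polynomials on subcubes of side $\ell$ within distance $Cp\ell$ of the boundary of $R$;
\item a vector supported within distance $Cph$ of that boundary.
\end{itemize}
There are at most $Cp(\ell_R/\ell)^{d-1}$ such subcubes of side $\ell$, each contributing dimension at most $p^d$. Summing over the dyadic values of $\ell$ proves the rank bound.
\end{proof}

\subsection{The Threshold}

We can now prove the main result. For the generalized Wendland model, $\gamma\le d/2$ means $\mu\le\nu+d+1/2$.

\begin{theorem}\label{main}
Fix $\varepsilon>0$, on which the constants may also depend.
\begin{itemize}
\item[\rm(i)] Let $\varphi$ have an algebraic edge with $\gamma\le d/2$. Then, uniformly in $L\ge3$,
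\[
\mathcal C(\varepsilon)\asymp n^{3-3/d}m^{3/d}.
\]
In particular, $\mathcal C(\varepsilon)\asymp n^3$ for fixed $L$. The displayed estimate also holds for $\gamma>d/2$, provided that $L^{d-1}\ge Cm^{2\gamma/d-1}$.
\item[\rm(ii)] For the Mat\'ern model, uniformly in $L\ge3$, and for the generalized Wendland model with $\gamma>d/2$ and fixed $L$,
\[
cn^{3-3/d}\le\mathcal C(\varepsilon)\le Cn^{3-3/d}(\log n)^{3d+3}.
\]
\item[\rm(iii)] For the generalized Wendland model with fixed $L$, and $Cn^{1-1/d}(\log n)^{d+1}\le k\le cn$,
\[
\mathcal E(k)\asymp\sum_{k<j\le n}j^{-2\gamma/d}\asymp
\begin{cases}
n^{1-2\gamma/d},&\gamma<d/2,\\
\log(n/k),&\gamma=d/2,\\
k^{1-2\gamma/d},&\gamma>d/2.
\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Lemma~\ref{cut} and Theorem~\ref{cancor} give, with $J\asymp L^{d-1}m$,
\begin{equation}\label{lower}
\mathcal E(k)\ge c\sum_{k<j\le J}\lceil j/L^{d-1}\rceil^{-2\gamma/d}.
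\end{equation}
This is the lower bound in (iii).

Suppose $k\le\eta J$ for a constant $\eta\le1/2$. The right side of \eqref{lower} is at least $cL^{d-1}m^{1-2\gamma/d}$. When $\gamma=d/2$, it is also at least $c\log(1/\eta)$. In every case of (i), it therefore exceeds $\varepsilon$ for suitable $\eta$ and small $h$. A model with divergence at most $\varepsilon$ must then have width greater than $\eta J$. By \eqref{cube}, its cost is at least $cL^{3d-3}m^3\asymp n^{3-3/d}m^{3/d}$.

In (ii), Lemmas~\ref{cut} and~\ref{area} force a width of at least $cn^{1-1/d}$, and \eqref{cube} applies again.

\emph{Upper bound in {\rm(i)}.} Apply Lemma~\ref{realize} to $S=\Sigma$. Only sites within unit distance of the boundary of $R$ are correlated with sites outside $R$. So we may take $k_R=Cm\min(\ell_R^d,\ell_R^{d-1})$. There are $(L/\ell)^d$ cubes of side $\ell$, and summing over levels gives a cost of at most $CL^{3d-3}m^3$.

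\emph{Upper bound for the Mat\'ern model.} Apply Lemma~\ref{hier} to $g=\varphi$. For large $a$, Lemma~\ref{basic}(c) and \eqref{kl} show that $S_0$ is positive definite and $\KL(\Sigma,S_0)\le1/n$. Since $3(d-1)>d$, the sum in Lemma~\ref{realize} is dominated by the top levels. It is at most $Cn^{3-3/d}(\log n)^{3d+3}$.

\emph{Upper bounds for the generalized Wendland model.} Let $L$ be fixed and $\gamma>0$. Write $\Sigma=[\chi\varphi]+[E]$, and apply Lemma~\ref{hier} to $\chi\varphi$. By \eqref{edge} and Lemma~\ref{basic}(d), $s_j(\wh E)\le Cj^{-\gamma/d}$. Let $M$ be the best symmetric approximation of rank $k'$ to $\wh E$, and put
\[
S=S_0+\Sigma^{1/2}M\Sigma^{1/2}.
\]
For large $a$ and $C\le k'<n$, we have $\|\Theta\|\le1/2$. So $S$ is positive definite, and
\[
\KL(\Sigma,S)\le C\sum_{k'<j\le n}j^{-2\gamma/d}.
\]
The ranks in Lemma~\ref{hier} increase by at most $k'$. Taking $k'$ to be a small multiple of $k$ in Lemma~\ref{realize} proves (iii). When $\gamma>d/2$, taking $k'$ to be a large constant proves (ii).

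Finally, let $\gamma=0$. Let $S_0$ approximate the Mat\'ern matrix with the same $\lambda$. By \eqref{sob}, $c\Sigma\le S_0\le C\Sigma$, so $\KL(\Sigma,S_0)\le Cn$. This is the upper bound in (iii).
\end{proof}

Several remarks follow from the theorem and its proof.

First, the order in (i) is the nested dissection count for the sparse matrix $\Sigma$, with separators of thickness $\delta$. Approximation and latent variables can improve on that exact computation by a constant factor at most.

Second, the first inequality in \eqref{kl} also holds for the negative logarithm of the Hellinger affinity. Whenever the bound \eqref{lower} diverges, one realization therefore distinguishes the true RF from any given model of width $k$, with error probabilities tending to zero.

Third, the condition $\gamma>d/2$ is the one under which generalized Wendland and Mat\'ern measures are shown to be equivalent, for $d\le3$, in \cite{BFFP,BCP}. Here it is the exact computational threshold in every dimension $d\ge2$. Part (iii) gives a further meaning to $\mu$: it sets the rate at which the RF can be approximated by Markov models.

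Fourth, the obstruction can be removed without giving up compact support. Average a generalized Wendland correlation over $\delta\in[1/2,1]$, using a smooth density supported there whose $j$th derivative is bounded by $C^{j+1}(j!)^2$. The average is compactly supported and satisfies \eqref{sob}. It is also regular, because a change of variables moves all derivatives onto the density. The proof for the Mat\'ern model used only \eqref{sob} and regularity, so (ii) holds for this correlation, uniformly in $L$.

\section{Sparse Precision Matrices and Vecchia Approximations}\label{s5}

A Vecchia approximation without latent variables supplies a triangular factor of its precision matrix directly, so it need not pay for elimination. A separate argument is needed to show that it cannot be very sparse.

\begin{theorem}\label{vecchia}
Consider the generalized Wendland model with $\gamma<d/2$ and fixed $L$. If a positive definite $n\times n$ matrix $K$ has at most $cn^{2-1/d}$ nonzero entries, then
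\[
\KL(\Sigma,K^{-1})\ge cn^{1/2-\gamma/d}.
\]
Consequently, a Vecchia approximation with bounded divergence needs a conditioning set of size at least $cn^{(d-1)/(2d)}$, for any ordering and any choice of neighbors.
\end{theorem}

\begin{proof}
Put $b_n=h^{\gamma-d/2}\asymp n^{1/2-\gamma/d}$ and $\Lambda=h^{2\lambda-d}$, so that $\Sigma\ge c\Lambda I$.

\emph{Step 1: a comparison model with no edge.}
Away from the origin, the Fourier transform of the power (or power-logarithm) in \eqref{origin} is a nonzero multiple of $|z|^{-2\lambda}$. Hence $\widehat{\chi\varphi}(z)\sim a_0|z|^{-2\lambda}$ with $a_0\neq0$, and its derivatives of order $j$ are $O((1+|z|)^{-2\lambda-j})$. Evaluating $f\ge0$ at the zeros of the cosine in \eqref{edge} shows that $a_0>0$.

For a large constant $C_0$, the regular function $\varphi_0=\chi\varphi+C_0e^{-|x|^2}$ thus has a spectral density satisfying \eqref{sob}. Put
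\[
E_0=\varphi-\varphi_0,\qquad P=\Sigma^{-1},\qquad P_0=[\varphi_0]^{-1}.
\]
Then $cP\le P_0\le CP$ and $P_0-P=P_0[E_0]P$.

Lemma~\ref{basic}(d) gives $\|\wh{E_0}\|_F\le Cb_n$. Conversely, let $S_0$ approximate $[\varphi_0]$ as in Lemma~\ref{hier}. By Lemma~\ref{realize}, Theorem~\ref{main}(iii) and \eqref{kl},
\[
cb_n^2\le\KL(\Sigma,S_0)\le C(1+\|\wh{E_0}\|_F)^2 .
\]
So $\|\wh{E_0}\|_F\asymp b_n$. It follows that
\begin{equation}\label{res}
\|\Sigma^{1/2}(P_0-P)\Sigma^{1/2}\|_F\le Cb_n,\qquad
\operatorname{tr}\{(P_0-P)[E_0]\}=\|P_0^{1/2}[E_0]P^{1/2}\|_F^2\ge cb_n^2 .
\end{equation}

\emph{Step 2: $P_0$ is small far from the diagonal.}
For a matrix $M$, let $M^{\rm far}$ keep only the entries with $|x_i-x_j|\ge1/2$. Let $\partial M$ multiply entry $(i,j)$ by a fixed coordinate of $x_i-x_j$. This is a commutator, so it obeys the product rule. Hence $\partial^dP_0$ is a finite linear combination of products
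\[
P_0(\partial^{j_1}[\varphi_0])P_0\cdots(\partial^{j_l}[\varphi_0])P_0,\qquad j_1+\dots+j_l=d .
\]
By the derivative bounds in Step 1 and Lemma~\ref{basic}(d), the $i$th singular value of $\Sigma^{-1/2}(\partial^j[\varphi_0])\Sigma^{-1/2}$ is at most $Ci^{-j/d}$. That of $\Sigma^{1/2}(\partial^dP_0)\Sigma^{1/2}$ is therefore at most $C/i$, and $\|\partial^dP_0\|_F\le C/\Lambda$. Using each coordinate in turn, and then \eqref{res}, we obtain
\begin{equation}\label{far}
\|P_0^{\rm far}\|_F\le C/\Lambda,\qquad\|P^{\rm far}\|_F\le Cb_n/\Lambda .
\end{equation}

\emph{Step 3: a test matrix with small entries.}
Let $g_1$ be obtained by multiplying $\widehat E_0(z)$ by $\chi(\tau z)$, where $\tau=C_1h$, and put $g=E_0-g_1$. Lemma~\ref{basic}(d), with $b=\gamma$ and with $b=d$, gives
\[
s_j(\wh{g_1})\le C\min(j^{-\gamma/d},\tau^{\gamma-d}j^{-1}).
\]
Thus $\|\wh{g_1}\|_F\le CC_1^{\gamma-d/2}b_n$. Fix $C_1$ so large that, by \eqref{res},
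\begin{equation}\label{test}
\operatorname{tr}\{(P_0-P)[g]\}\ge cb_n^2 .
\end{equation}

The function $g_1$ is the convolution of $E_0$ with a Schwartz kernel of scale $\tau$ that reproduces all polynomials. At every point, $E_0$ has a polynomial approximation with remainder of order $\kappa$. On bounded sets, at distance $t$ from the unit sphere, its derivatives of order $j\ge\kappa$ are $O(t^{\kappa-j})$. Taylor's formula therefore gives, for every fixed $a$ and all $x\in D-D$,
\[
|g(x)|\le Ch^\kappa\big(1+\big||x|-1\big|/h\big)^{-a}.
\]
Summing over pairs of sites,
\begin{equation}\label{small}
\|[g]\|_F\le Ch^{\kappa+1/2-d}=C\Lambda b_n,\qquad
\max_{i,j}|[g]_{ij}|\le Ch^\kappa=C\Lambda b_nh^{d-1/2}.
\end{equation}

\emph{Step 4: conclusion.}
Entries with $|x_i-x_j|<1/2$ contribute $o(1)$ to \eqref{test}, since $g$ is smaller there than any power of $h$. By \eqref{far} and \eqref{small}, $P_0^{\rm far}$ contributes $O(b_n)$. Hence $|\operatorname{tr}(P^{\rm far}[g])|\ge cb_n^2$.

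Let $K$ have $n_K$ nonzero entries. Split the last trace according to whether $K_{ij}$ vanishes. The Cauchy--Schwarz inequality, \eqref{far} and \eqref{small} give
\[
cb_n^2\le C\Lambda b_n\|P-K\|_F+Cb_n^2\,n_K^{1/2}h^{d-1/2}.
\]
If $n_K$ is at most a small multiple of $h^{1-2d}\asymp n^{2-1/d}$, the last term is absorbed. Then
\[
\|\Sigma^{1/2}K\Sigma^{1/2}-I\|_F\ge c\Lambda\|P-K\|_F\ge cb_n .
\]
Let $t_j$ be the eigenvalues of the matrix on the left. We conclude that
\[
2\KL(\Sigma,K^{-1})=\sum_j\{t_j-\log(1+t_j)\}\ge c\sum_j\min(t_j^2,|t_j|)\ge cb_n .
\]
For the last assertion, conditioning sets of size at most $q$ give $n_K\le n(q+1)^2$.
\end{proof}

\section{Examples}\label{s6}

Table~\ref{tab} applies Theorem~\ref{main} to some common models. The Wendland functions of minimal degree have $\mu=\lfloor d/2\rfloor+\nu+1$. So $\gamma=0$ in odd dimensions and $\gamma=1/2$ in even dimensions. They are in the cubic regime for every smoothness and every $d\ge2$.

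\begin{table}[h]
\centering
\caption{Order of the least Cholesky cost at bounded divergence on a fixed domain. The last two rows hold up to logarithmic factors.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Model & $d$ & $\kappa$ & $\lambda$ & $\gamma$ & $\mathcal C(\varepsilon)$\\
\hline
Circular & 2 & $3/2$ & $3/2$ & $0$ & $n^3$\\
Spherical & 2 & $2$ & $3/2$ & $1/2$ & $n^3$\\
Spherical & 3 & $2$ & $2$ & $0$ & $n^3$\\
Wendland, $(1-r)_+^4(1+4r)$ & 2 & $4$ & $5/2$ & $1/2$ & $n^3$\\
Askey, $(1-r)_+^{5/2}$ & 2 & $5/2$ & $3/2$ & $1$ & $n^3$\\
Askey, $(1-r)_+^{7/2}$ & 2 & $7/2$ & $3/2$ & $2$ & $n^{3/2}$\\
Mat\'ern & 2 & -- & $\nu+3/2$ & -- & $n^{3/2}$\\
\hline
\end{tabular}
\end{table}

The models selected in the two data analyses of \cite{BCP} have $d=2$ and $\nu=0$, so the threshold is $\mu=2.5$. The estimate for the temperature data is $\mu\approx1.58$. The value suggested for the precipitation data, in a model that also has a nugget, is $\mu=2$. Both lie below the threshold. The timings in \cite{BCP} compare sparse and dense factorizations of covariance matrices, and they are consistent with our results. The asymptotic ranking of the two families changes when both are allowed their best Markov approximation.

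\section{Conclusions}\label{s7}

The generalized Wendland and Mat\'ern RFs solve one stochastic wave equation and differ only in the time profile of the noise. Their Markov approximations behave very differently. On a fixed domain, the savings of the Mat\'ern model extend to the generalized Wendland family exactly when $\mu>\nu+d+1/2$. For the remaining values, which give the shortest supports at a given Mat\'ern scale, factorizing the sparse covariance matrix is optimal in order among all latent Markov approximations.

The lower bounds concern sparse elimination and sparse precision matrices. They do not restrict iterative methods based on fast matrix--vector products. We have assumed quasi-uniform sites, a domain whose side is at least three times the support radius, and no nugget. The logarithmic factor in Theorem~\ref{main}(ii) and the exponent for conditioning sets in Theorem~\ref{vecchia} are not claimed to be optimal.

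\end{document}
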